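\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Submodular minimization with signed indicators]
{Convex Submodular Minimization with Signed Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
G\'omez and Han proved that minimizing a convex submodular function with
indicator variables reduces to binary submodular minimization, for arbitrary
bounds and costs. The problem is therefore (strongly) polynomially solvable
whenever its box-constrained subproblems are. We prove this theorem by a single
exchange argument. Once an indicator carries the sign of its continuous
variable, the possible values of the pair are totally ordered. Taking the meet
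and join of two solutions then only redistributes their coordinates, so
submodularity follows without examining the bounds or the costs.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bm a,\bm d\in\R^n$. This note concerns the mixed-integer problem
\begin{equation}\label{eq:main}
\min_{\bm x\in\R^n,\ \bm z\in\{0,1\}^n}
\left\{f(\bm x)-\bm a^\top\bm x+\bm d^\top\bm z:\
\ell_iz_i\le x_i\le u_iz_i,\ i=1,\dots,n\right\}
\end{equation}
under two assumptions:
\begin{enumerate}
\item[(i)] $f:\R^n\to\R$ is both convex and submodular;
\item[(ii)] $\ell_i\in\R\cup\{-\infty\}$, $u_i\in\R\cup\{\infty\}$ and
$\ell_i\le u_i$ for every $i$.
\end{enumerate}
We read $0\cdot(\pm\infty)$ as $0$, so $z_i=0$ always forces $x_i=0$. No sign
restriction is placed on $\bm a$, $\bm d$, $\bm\ell$ or $\bm u$.

Earlier tractability results needed sign conditions. Atamt\"urk and G\'omez
\cite{AG} treated quadratic forms with a Stieltjes matrix (positive definite,
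with nonpositive off-diagonal entries) when the entries of $\bm a$ share a
sign. Bunton and Tabuada \cite{BT} treated submodular functions of nonnegative
variables with a monotone submodular penalty on the support. They verify that
the feasible pairs form a lattice and then use the theorem of Topkis
\cite{Topkis} that partial minimization over a lattice preserves submodularity.

The general case is due to G\'omez and Han \cite{GH}, who apply it to sparse
and robust inference in Markov random fields. The difficulty is that the
feasible set of \eqref{eq:main} is not a lattice when $\ell_i<0<u_i$. They sort
the indices into three classes according to the signs of the bounds, and they
keep, complement or split the indicator accordingly. They prove that each of
the three resulting types of set is a lattice, with a separate argument for
infinite bounds in the split case, and conclude with Topkis's theorem. Theirs
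is the only earlier proof of the general result that we know.

\subsection*{Contributions}
We prove the theorem of G\'omez and Han at full strength
(Theorem~\ref{thm:main} and Corollary~\ref{cor:GH}).

\subsubsection*{1. One inequality replaces the lattice analysis}
We write $z_i=|s_i|$, where $s_i\in\{-1,0,1\}$ and $s_ix_i=|x_i|$. Any two such
pairs $(x_i,s_i)$ are comparable, and submodularity of the value function
follows at once. There are no index classes, no lattice lemmas, no special
treatment of infinite bounds, and no appeal to Topkis's theorem. The only
result quoted in the proof is the algorithm for the binary problem at which the
reduction ends.

\subsubsection*{2. The argument does not depend on the form of the constraints}
The same lines prove submodularity under arbitrary costs and constraints on the
individual pairs $(x_i,s_i)$; see Theorem~\ref{thm:exchange}.

\medskip
The idea of distinguishing negative, zero and positive states belongs to
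\cite{GH}, and we arrive at the same discrete function. It is classical that
separable functions on a product of totally ordered sets are modular, and that
finite products of this kind can be encoded by binary thresholds; see
\cite{Topkis,Bach}. Passing to infima at the end is the usual step in partial
minimization \cite{Topkis}. What we add is the use of the total order on the
pairs $(x_i,s_i)$, which makes the rest of the earlier proof unnecessary. The
parametric algorithm for extreme bases in \cite{GH} is a separate result, which
we do not revisit.

\subsection*{Outline}
Notation and background are in \S\ref{sec:prelim}. The whole proof is in
\S\ref{sec:proof}. We recover the original value functions in \S\ref{sec:GH}
and the quadratic case in \S\ref{sec:quad}, and we conclude in
\S\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Submodularity and notation}
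For vectors $\bm x$ and $\bm y$, the meet $\bm x\wedge\bm y$, the join
$\bm x\vee\bm y$, and $\bm x\circ\bm y$ are the componentwise minimum, maximum
and product. The absolute value $|\bm x|$ is also taken componentwise. A
\emph{lattice} is a set of vectors closed under meet and join. A function $g$
on a lattice is \emph{submodular} if
\[
g(\bm x\wedge\bm y)+g(\bm x\vee\bm y)\le g(\bm x)+g(\bm y).
\]
If $g$ takes infinite values, we mean that whenever $g(\bm x),g(\bm y)<\infty$,
both terms on the left are less than $\infty$ and the inequality holds.

For each $i$, put
\[
I_i(-1)=[\ell_i,u_i]\cap(-\infty,0],\qquad I_i(0)=\{0\},\qquad
I_i(1)=[\ell_i,u_i]\cap[0,\infty).
\]
The \emph{subproblems} of \eqref{eq:main} are the box-constrained convex
problems
\begin{equation}\label{eq:sub}
v(\bm s)=\inf\left\{f(\bm x)-\bm a^\top\bm x:\
x_i\in I_i(s_i)\ \ \forall i\right\},\qquad \bm s\in\{-1,0,1\}^n,
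\end{equation}
whose box is nonempty; for an empty box, $v(\bm s)=\infty$. These are the same
problems that the reduction of \cite{GH} solves (see \S\ref{sec:GH}). Solving a
problem means returning a minimizer and its value. Unbounded instances can be
detected beforehand, as explained in Remark~\ref{rem:unbounded}.

\subsection{Binary submodular minimization}
Submodular set functions can be minimized in strongly polynomial time
\cite{GLS,IFF,Schrijver}. As in \cite{GH}, we use the version in which the
domain is a binary lattice, also called a ring family.

\begin{proposition}[Schrijver \cite{Schrijver}]\label{prop:sfm}
Let $\set Z\subseteq\{0,1\}^m$ be a nonempty lattice, given by constraints of
the forms $w_j\le w_k$, $w_j=0$ and $w_j=1$. Let $g:\set Z\to\R$ be a
submodular function given by an evaluation oracle. Then a minimizer of $g$ can
be found in strongly polynomial time, with a number of evaluations polynomial
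in $m$.
\end{proposition}

\section{Reduction to binary submodular minimization}

\subsection{The general case}\label{sec:proof}

Suppose that $n=1$ and $[\ell_1,u_1]=[-1,1]$. The points $(x,z)=(-1,1)$ and
$(0,0)$ are feasible, but their meet $(-1,0)$ is not. If the first point is
recorded as $(-1,-1)$ instead, then it lies below the second, and meet and join
produce nothing new. Accordingly, we pair $\bm x$ with a \emph{signed
indicator} $\bm s\in\{-1,0,1\}^n$ satisfying
\begin{equation}\label{eq:sign}
\bm s\circ\bm x=|\bm x|.
\end{equation}
Thus $s_i$ is the sign of $x_i$ if $x_i\ne0$, and is unrestricted if $x_i=0$.

\begin{theorem}\label{thm:exchange}
Let $f:\R^n\to\R$ be submodular, let
$\phi_1,\dots,\phi_n:\R\times\{-1,0,1\}\to\R\cup\{\infty\}$ be arbitrary, and
put $F(\bm x,\bm s)=f(\bm x)+\sum_i\phi_i(x_i,s_i)$. Then
\[
V(\bm s)=\inf_{\bm x}\left\{F(\bm x,\bm s):\ \bm s\circ\bm x=|\bm x|\right\}
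\]
is submodular on $\{-1,0,1\}^n$.
\end{theorem}

\begin{proof}
Let $(\bm x,\bm s)$ and $(\bm y,\bm t)$ satisfy \eqref{eq:sign}, with $F$
finite at both. For every $i$,
\[
(s_i-t_i)(x_i-y_i)=\bigl(|x_i|-t_ix_i\bigr)+\bigl(|y_i|-s_iy_i\bigr)\ge0,
\]
so one of the pairs $(x_i,s_i)$ and $(y_i,t_i)$ is componentwise at most the
other. Hence the $i$-th pairs of $(\bm x\wedge\bm y,\bm s\wedge\bm t)$ and
$(\bm x\vee\bm y,\bm s\vee\bm t)$ are $(x_i,s_i)$ and $(y_i,t_i)$ again, in
some order. The two new points therefore satisfy \eqref{eq:sign}, and together
they have the same finite terms $\phi_i$ as the old ones. Since $f$ is
submodular,
\begin{align*}
V(\bm s\wedge\bm t)+V(\bm s\vee\bm t)
&\le F(\bm x\wedge\bm y,\bm s\wedge\bm t)+F(\bm x\vee\bm y,\bm s\vee\bm t)\\
&\le F(\bm x,\bm s)+F(\bm y,\bm t).
\end{align*}
Take the infimum over $\bm x$ and $\bm y$.
\end{proof}

The main theorem now follows by a change of notation.

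\begin{theorem}[G\'omez and Han \cite{GH}]\label{thm:main}
Problem \eqref{eq:main} reduces to minimizing a submodular function on a
lattice in $\{0,1\}^{2n}$, where each evaluation requires one subproblem
\eqref{eq:sub}. If the subproblems can be solved in (strongly) polynomial time,
then so can \eqref{eq:main}.
\end{theorem}

\begin{proof}
In Theorem~\ref{thm:exchange}, let $\phi_i(x_i,s_i)=d_i|s_i|-a_ix_i$ if
$x_i\in I_i(s_i)$, and $\infty$ otherwise. Since $x_i\in I_i(s_i)$ implies
$s_ix_i=|x_i|$, we find that $V(\bm s)=v(\bm s)+\bm d^\top|\bm s|$ is
submodular.

Because $I_i(-1)\cup I_i(1)=[\ell_i,u_i]$, the feasible points of
\eqref{eq:main} are exactly the points $(\bm x,|\bm s|)$ with $x_i\in I_i(s_i)$
for all $i$. So the optimal value of \eqref{eq:main} is $\min V$. If $\bm s$
minimizes $V$ and $\bm x$ solves its subproblem, then $(\bm x,|\bm s|)$ solves
\eqref{eq:main}.

Encode $s_i$ by two bits: $z_i^+=1$ if and only if $s_i\ge1$, and $z_i^-=1$ if
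and only if $s_i\ge0$. The encoding is injective. It preserves meets and joins,
since each bit is a nondecreasing function of one coordinate. It maps the
vectors $\bm s$ with a nonempty box onto the lattice
\[
\set Z=\left\{(\bm z^+,\bm z^-)\in\{0,1\}^{2n}:\ \bm z^+\le\bm z^-,\ \
z_i^+=0\text{ if }u_i<0,\ \ z_i^-=1\text{ if }\ell_i>0\right\}.
\]
Thus $V$ becomes a submodular function on $\set Z$. When the subproblems can be
solved, this function is finite, and Proposition~\ref{prop:sfm} minimizes it by
solving polynomially many of them.
\end{proof}

\begin{remark}
Theorem~\ref{thm:exchange} needs neither convexity nor continuity of $f$, nor
attainment of the infima. Other choices of $\phi_i$ cover, for example,
variables restricted to $[\ell_i,-m_i]\cup\{0\}\cup[m_i,u_i]$ with $m_i>0$,
with different fixed and convex variable costs on the two sides of zero. For
convex $f$, the subproblems are then still box-constrained and convex.
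\end{remark}

\begin{remark}
Any proof of the polynomial-time statement must quote or reprove the polynomial
solvability of binary submodular minimization, which is a special case of
\eqref{eq:main}. To see this, take $\bm\ell=\bm u=\bm 1$ and
$\bm a=\bm d=\bm0$, and let $f$ be the Lov\'asz extension of a submodular set
function. This extension is convex \cite{Lovasz} and submodular \cite{Bach},
and each subproblem is a single function evaluation.
\end{remark}

\begin{remark}\label{rem:unbounded}
Two box-constrained problems decide whether \eqref{eq:main} is bounded below.
Put $g(\bm x)=f(\bm x)-\bm a^\top\bm x$ and fix a real vector
$\bm c\in[\bm\ell,\bm u]$. Taking $\bm z=\bm1$ shows that $g$ must be bounded
below on $[\bm\ell,\bm c]$ and on $[\bm c,\bm u]$. Conversely, if it is, then
\[
g(\bm x)\ge g(\bm x\wedge\bm c)+g(\bm x\vee\bm c)-g(\bm c)
\]
gives a lower bound $\gamma$ for $g$ on $[\bm\ell,\bm u]$. For feasible
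$(\bm x,\bm z)$, the midpoint of $\bm x$ and $2\bm c-\bm c\circ\bm z$ lies in
$[\bm\ell,\bm u]$. Convexity gives
$g(\bm x)\ge2\gamma-g(2\bm c-\bm c\circ\bm z)$, and there are only finitely
many $\bm z$.
\end{remark}

\subsection{The value functions of G\'omez and Han}\label{sec:GH}

For comparison, we read off Theorems~1 and~2 of \cite{GH} in their original
notation. Let $\set N_+=\{i:\ell_i\ge0\}$,
$\set N_-=\{i:\ell_i<0,\ u_i\le0\}$ and $\set N_\pm=\{i:\ell_i<0<u_i\}$. (If
$\ell_i=u_i=0$, then $x_i=0$ throughout and the class of $i$ is immaterial.)
For binary vectors $\bm z^+$ indexed by $\set N_+\cup\set N_\pm$ and $\bm z^-$
indexed by $\set N_-\cup\set N_\pm$, let $v_\pm(\bm z^+,\bm z^-)$ be the
infimum of $f(\bm x)-\bm a^\top\bm x$ subject to
\begin{equation}\label{eq:GH}
\begin{aligned}
&\ell_iz_i^+\le x_i\le u_iz_i^+ && (i\in\set N_+),\\
&\ell_i(1-z_i^-)\le x_i\le u_i(1-z_i^-) && (i\in\set N_-),\\
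&\ell_i(1-z_i^-)\le x_i\le u_iz_i^+,\quad z_i^+\le z_i^- && (i\in\set N_\pm).
\end{aligned}
\end{equation}
When $\bm\ell\ge\bm0$ only the first line is present, and $v_\pm$ is the
function called $v_+$ in \cite{GH}.

\begin{corollary}[{\cite[Theorems 1 and 2]{GH}}]\label{cor:GH}
For every submodular $f$, convex or not, $v_\pm$ is submodular.
\end{corollary}

\begin{proof}
Fill in the missing bits by $z_i^-=1$ on $\set N_+$ and $z_i^+=0$ on
$\set N_-$. Unless $\bm z^+\le\bm z^-$, we have $v_\pm=\infty$. If
$\bm z^+\le\bm z^-$, the bits encode $\bm s=\bm z^++\bm z^--\bm1$, and
\eqref{eq:GH} says that $x_i\in I_i(s_i)$ for all $i$. So $v_\pm$ is the
function $V$ from the proof of Theorem~\ref{thm:main}, with $\bm d=\bm0$,
restricted to a sublattice of $\set Z$.
\end{proof}

For any $\bm d$, fixing these bits does not change the minimum of $V$. Each
excluded value $s_i=\pm1$ satisfies $I_i(s_i)\subseteq I_i(-s_i)$ and has the
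same fixed cost as $-s_i$.

\subsection{Consequences for quadratic objectives}\label{sec:quad}

For quadratic $f$, the subproblems are covered by a known algorithm. The
\emph{comparison matrix} of $\bm M$ is obtained by replacing each off-diagonal
entry $M_{ij}$ by $-|M_{ij}|$. Pang and Han \cite{PH} show that if $\bm M$ is
symmetric and its comparison matrix is positive semidefinite, then minimizing
$\frac12\bm y^\top\bm M\bm y+\bm q^\top\bm y$ over $\bm0\le\bm y\le\bm w$, with
$\bm w\in(0,\infty]^n$, takes strongly polynomial time, including the detection
of unboundedness. The change of signs used below is taken from \cite{GH}; see
also \cite[\S2.2]{LAGK}.

For a symmetric matrix $\bm Q$, let $G$ be the graph with an edge $ij$ whenever
$i\ne j$ and $Q_{ij}\ne0$. Let $G/G_-$ be obtained by contracting the edges
with $Q_{ij}<0$ and retaining all other edges, possibly as loops.

\begin{corollary}[{\cite[Theorem 3]{GH}}]
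Let $\bm Q$ be positive semidefinite with $G/G_-$ bipartite, and let
$f(\bm x)=\frac12\bm x^\top\bm Q\bm x$. Then the problem displayed in
\eqref{eq:main} can be solved in strongly polynomial time. This applies in
particular if $\bm Q$ is a Stieltjes matrix or $G$ is a tree.
\end{corollary}

\begin{proof}
A two-coloring of $G/G_-$ gives signs $\epsilon_i\in\{-1,1\}$ with
$\epsilon_i\epsilon_jQ_{ij}\le0$ for $i\ne j$. Replacing $x_i$ by
$\epsilon_ix_i$ preserves the form of the constraints. We may therefore assume
that $Q_{ij}\le0$ for $i\neq j$, so that $f$ is convex and submodular.

Every side of every box in \eqref{eq:sub} and Remark~\ref{rem:unbounded} has a
finite endpoint. Deleting fixed variables, and translating and reflecting the
others, brings the box to the form $\bm0\le\bm y\le\bm w$. The comparison
matrix of the resulting Hessian is a principal submatrix of $\bm Q$, so the
algorithm of \cite{PH} applies. Test boundedness by
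Remark~\ref{rem:unbounded}, and then apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The reduction of \eqref{eq:main} to binary submodular minimization rests on one
fact: a continuous variable and its signed indicator range over a totally
ordered set. Meet and join then act by exchanging coordinates, which preserves
every constraint and the total of all costs attached to single coordinates.
Only the term $f$ can change, and by submodularity the sum of its two values
does not increase.

\end{document}
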